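\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F_2}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\title{55 Additions Remain Necessary for Catalogued Rank-23\\
\(3\times3\) Schemes When Wires May Mix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The 55-addition circuit for rank-23 multiplication of \(3\times3\) matrices
is known to be optimal for its tensor, and for the whole
Heule--Kauers--Seidl catalogue, provided that left inputs, right inputs, and
products are processed by three separate circuits. We remove this proviso.
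Every straight-line program of additions, subtractions, and 23
multiplications that is valid over all associative rings determines a
rank-23 scheme. If that scheme is equivalent modulo 2 to one of the 17,376
catalogued schemes, the program has at least 55 additions. The proof combines
published computations of Tomar and Sidebottom with a new direct-sum theorem:
a linear map over \(\F\) that can be computed with at most eight auxiliary
gates gains nothing from sharing a circuit with a map on other variables.
For large tensors the proviso does matter, and we determine its worst-case
price. For fixed linearly independent products, mixing the three stages
reduces the number of additions by a factor of at most 3. The ratio comes
arbitrarily close to 3 for bilinear maps computed at their rank, and for
suitable integer schemes with \(23^k\) products for \(3^k\times3^k\) matrix
multiplication.

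\medskip
\noindent\textbf{Keywords.}
Fast matrix multiplication; additive complexity; noncommutative
straight-line programs; direct sums; mass production.
\end{abstract}

\section{Introduction}

Laderman multiplied \(3\times3\) matrices with 23 noncommutative
products~\cite{laderman}, and Tomar has recently proved that this number is
optimal over \(\F\), and hence over \(\Z\)~\cite{tomar}. Meanwhile the number
of additions at rank 23 has fallen through 60, 59, 58, and
56~\cite{stapleton,mws,perminov,sun} to 55. The last step was taken
independently by Sidebottom~\cite{side55} and by Karunaratne and
Idamekorala~\cite{ki}, both using Perminov's tensor \texttt{cn122}.
The paper~\cite{ki} proves that 55 is optimal for one orientation of this
tensor. The paper~\cite{side55} extends the bound by exhaustive computation to
every orientation of the 17,376 schemes of Heule, Kauers, and
Seidl~\cite{hks}.

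Both lower bounds add up the optimal costs of three linear maps. As is made
explicit in~\cite[Section 2]{ki}, this presupposes that no gate combines a
wire derived from \(A\) with one derived from \(B\), and that the products
feed a separate third circuit. Validity over every ring does not by itself
impose this discipline. The classical reduction to bilinear
form~\cite{hk} preserves the number of multiplications, but makes no such
promise about additions. We ask how much the known circuits, and the known
optimality certificates, leave unused.

Call an integer rank-23 decomposition \emph{catalogued} if its reduction
modulo 2 is equivalent, under the symmetries of matrix multiplication, to one
of the 17,376 schemes. The tensor \texttt{cn122} is
catalogued~\cite{side55}. A program \emph{follows} a decomposition if it
multiplies the linear forms of that decomposition, up to additive constants.
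Its additions are unrestricted.

\begin{theorem}\label{thm:55}
Every straight-line program with operations \(+,-,\times\) that multiplies two
\(3\times3\) matrices over all associative rings with 23 multiplications
follows an integer rank-23 decomposition. If this decomposition is
catalogued, the program has at least 55 additions. A program for \(N\)
independent matrix products that follows a direct sum of \(N\) catalogued
decompositions has at least \(55N\) additions.
\end{theorem}

The circuit of~\cite{ki,side55} attains both bounds. The main step is a
statement about arbitrary linear maps. Write \(C_2(F)\) for the least number
of XOR gates that compute \(x\mapsto Fx\) over \(\F\). Write \(d(F)\) for the
number of distinct rows of \(F\) modulo 2 with at least two ones. This is the
direction-count floor of~\cite{ki}, taken over \(\F\).

\begin{theorem}\label{thm:sum}
For all matrices \(F,G,H\) over \(\F\) of compatible sizes,
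\[
C_2\begin{pmatrix}F&0\\G&H\end{pmatrix}
\ge C_2(H)+\min\{C_2(F),\,d(F)+8\}.
\]
If \(F\) has at most six columns, the minimum may be replaced by \(C_2(F)\).
\end{theorem}

Some restriction on \(F\) is necessary. Independent instances of a problem
can share work, a phenomenon known as mass production that goes back to
Uhlig~\cite{uhlig} and Paul~\cite{paul}. It can also occur between the three
stages of one bilinear algorithm, to the largest extent possible. Let
\(S(\D)\) be the optimal three-stage cost of an integer decomposition \(\D\),
and \(L(\D)\) the least number of additions in a program that follows it.

\begin{theorem}\label{thm:three}
If the products of \(\D\) are linearly independent, then
\(L(\D)\le S(\D)\le3L(\D)\). For every \(\eps>0\):
\begin{enumerate}
\item[(a)] There is an integer bilinear map, of rank \(R\) over every field,
with a program of \(R\) multiplications and \(L>0\) additions, such that every
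three-stage program with \(R\) multiplications needs at least \((3-\eps)L\)
additions. Its factor matrices have entries in \(\{0,1\}\).
\item[(b)] For some \(k\), there is an integer decomposition \(\D\) of
\(3^k\times3^k\) matrix multiplication with \(23^k\) linearly independent
products and \(S(\D)\ge(3-\eps)L(\D)\).
\end{enumerate}
\end{theorem}

Thus an exact fixed-tensor certificate in the three-stage model can overstate
the true cost by a factor approaching 3, and by no more.
Table~\ref{tab:results} collects the comparisons.

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcc@{}}
\toprule
Products & Three-stage additions & Unrestricted additions\\
\midrule
\texttt{cn122}, as printed in~\cite{ki} & 55~\cite{ki} & 55\\
Best catalogued scheme & 55~\cite{side55} & 55\\
Any independent products & \(S\) & at least \(S/3\)\\
Examples of Theorem~\ref{thm:three} & \(S\) & at most \(S/(3-\eps)\)\\
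\bottomrule
\end{tabular}
\caption{Optimal addition counts with and without separate stages.}
\label{tab:results}
\end{table}

Section~\ref{sec:model} defines the two models. Section~\ref{sec:lower}
proves the lower bounds, and Section~\ref{sec:upper} constructs the examples.
Section~\ref{sec:cert} gives a hand certificate for \texttt{cn122}, and
Section~\ref{sec:audit} lists what each theorem depends on.

We do not exclude 54 additions for an uncatalogued scheme, and we do not claim
that the constant 8 is best possible. The examples of
Theorem~\ref{thm:three} come from a counting argument. Those in (b) have large
coefficients and are not meant as efficient algorithms.

\section{Program and cost conventions}
\label{sec:model}

A \emph{program} starts from the variables \(A_i,B_j\) and, optionally,
integer constants. Each gate adds, subtracts, or multiplies two earlier
nodes, which may coincide. Copies and sign changes are free, and subtractions
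count as additions. The program must compute its bilinear map over every
associative ring with identity. Equivalently, its outputs are correct in the
free ring \(\Z\langle A,B\rangle\).

A decomposition \(\D=(U,V,W)\) with \(R\) products writes the \(k\)th output as
\[
\sum_r W_{r,k}\,u_r(A)\,v_r(B),
\]
where \(u_r,v_r,w_r\) are the rows of the integer matrices \(U,V,W\). A
program \emph{follows} \(\D\) if it has \(R\) multiplication gates, with
operands \(\alpha_r+u_r(A)\) and \(\beta_r+v_r(B)\) for some integers
\(\alpha_r,\beta_r\).

Let \(C(F)\) be the least number of additions in a linear circuit for the
integer matrix \(F\). Reduction modulo 2 gives
\(C(F)\ge C_2(F)\ge d(F)\). The three-stage costs over \(\Z\) and \(\F\) are
\[
S(\D)=C(U)+C(V)+C(W^T),\qquad S_2(\D)=C_2(U)+C_2(V)+C_2(W^T).
\]
Setting inputs to zero never increases a cost. If an \(m\times n\) matrix over
\(\F\) has no zero row or column, the transposition
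principle~\cite{bcs} gives
\begin{equation}\label{eq:transpose}
C_2(F^T)=C_2(F)+m-n.
\end{equation}

Let \(D(F)\) be the number of distinct nonzero rows of \(F\) modulo 2. We use
three published computer-assisted results.
\begin{enumerate}
\item[(F1)] The rank of \(3\times3\) matrix multiplication over \(\F\) is
23~\cite[Theorem 1.1]{tomar}.
\item[(F2)] Every catalogued decomposition has
\(S_2(\D)\ge55\)~\cite[Section 6]{side55}.
\item[(F3)] Every catalogued decomposition has
\(D(U)+D(V)+D(W)\ge60\)~\cite[Section 5]{side51}. There this sum minus 13 is
called the basis-invariant floor, and its minimum is found to be 47.
\end{enumerate}

\section{From a mixed program to three separate circuits}
\label{sec:lower}

\subsection{Locating the products}

The first lemma continues the usual comparison of quadratic terms~\cite{hk}
into degree three. We claim no novelty for this kind of normal form;
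see~\cite{spiizer} for recent work on the structure of optimal algorithms.

\begin{lemma}\label{lem:normal}
Suppose an integer bilinear map has rank \(R\) over \(\F\). Every program for
it with \(R\) multiplications follows a decomposition with linearly
independent products.
\end{lemma}

\begin{proof}
Let \(f_r,g_r\) be the operands of the \(r\)th multiplication with their
constant terms removed, and put \(m_r=f_rg_r\). By induction, every node is an
affine function of the variables plus an integer combination of the \(m_r\).
Neither the \(m_r\) nor the outputs have terms of degree below two. Hence the
vector of outputs is \(\sum_r w_rm_r\) for some integer vectors \(w_r\).

Write the linear parts of \(f_r\) and \(g_r\) as \(u_r(A)+u'_r(B)\) and
\(v'_r(A)+v_r(B)\). The words of type \(AB\) show that
\(\sum_r u_r\otimes v_r\otimes w_r\) decomposes the map. Each of the families
\[
(u_r\otimes v_r)_r,\qquad (u_r\otimes w_r)_r,\qquad (v_r\otimes w_r)_r
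\]
is independent modulo 2, since a dependence would allow one term to be
absorbed into the others. They are therefore independent over \(\Z\).

The words of type \(BB\) give \(\sum_r u'_r\otimes v_r\otimes w_r=0\), so all
\(u'_r\) vanish. The words of type \(AA\) likewise give \(v'_r=0\). Thus the
quadratic part of \(m_r\) is \(u_rv_r\), and the quadratic parts
\(f_r^{(2)},g_r^{(2)}\) of the operands have type \(AB\). In degree three,
\[
\sum_r w_r\,f_r^{(2)}v_r+\sum_r w_r\,u_rg_r^{(2)}=0.
\]
The two sums have types \(ABB\) and \(AAB\), so each vanishes. Independence
gives \(f_r^{(2)}=g_r^{(2)}=0\). Since the \(u_sv_s\) are independent, no
\(m_s\) occurs in \(f_r\) or \(g_r\). Hence \(f_r=u_r\) and \(g_r=v_r\).
\end{proof}

\begin{lemma}\label{lem:cut}
If the products of \(\D\) are linearly independent, there are integer matrices
\(X,Y\) with
\[
L(\D)\ge C\begin{pmatrix}U&0&0\\0&V&0\\X&Y&W^T\end{pmatrix}.
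\]
\end{lemma}

\begin{proof}
In an optimal program, replace the result of the \(r\)th multiplication by a
new input \(z_r\). Every node becomes an affine function of \(A,B,z\). The
constant 1, the variables, and the results of the multiplications are
linearly independent in the free ring. So this affine function is determined
by the original value of the node. In particular, the operands are still
\(\alpha_r+u_r(A)\) and \(\beta_r+v_r(B)\), and the output vector is \(W^Tz\)
plus an affine function of \(A,B\). Now set all constants to zero.
\end{proof}

Setting two of the three groups \(A,B,z\) to zero shows that each of
\(C(U)\), \(C(V)\), and \(C(W^T)\) is at most \(L(\D)\). Since a three-stage
circuit is a program, this proves the first sentence of
Theorem~\ref{thm:three}.

\subsection{Synthesis on six variables}

The next lemma begins with Lupanov's grouping of variables~\cite{lupanov}. We
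need to save one more gate than grouping provides, and to respect the order in
which the variables become available.

\begin{lemma}\label{lem:six}
Any \(q\) nonzero linear forms over \(\F\) in \(b_1,\ldots,b_k\), where
\(k\le6\), can be computed with at most \(q+k+1\) gates in such a way that the
subcircuit of each form uses no variable beyond the last one occurring in that
form.
\end{lemma}

\begin{proof}
Discard forms that are single variables. Split the variables into groups of
sizes \(\lceil k/2\rceil\) and \(\lfloor k/2\rfloor\), and compute all subset
sums within each group without cancellation. For \(k=1,\ldots,6\) this takes
\(0,0,1,2,5,8\) gates. Each required form then takes at most one more gate and
uses only its own variables. This settles \(k\le5\). It also settles \(k=6\) if
some required form has weight two or three, because we can place that form
inside a group and save its gate.

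Now let \(k=6\), with all weights at least four. The last variable of each form
has index at least 4, so we may renumber \(b_1,\ldots,b_4\) freely. Write forms
as strings of indices. First compute
\[
12,\qquad123,\qquad1234,\qquad12345,\qquad12346
\]
with five gates, each appending the last index. Then compute one of the
following rows with three gates:
\[
\begin{array}{llll}
\text{(I)}&123456=12345+6,&12356=123456+4,&456=123456+123;\\
\text{(II)}&1235=123+5,&12356=1235+6,&456=1235+12346.
\end{array}
\]
After either row, every form of weight four or six takes at most one gate:
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Form & Computation\\
\midrule
\(1234\) & already available\\
weight four, with 5 but not 6 & \(12345\) plus a variable\\
weight four, with 6 but not 5 & \(12346\) plus a variable\\
weight four, with 5 and 6 but not 4 & \(12356\) plus a variable\\
weight four, with 4, 5, and 6 & \(456\) plus a variable\\
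\(123456\) & \(123+456\)\\
\bottomrule
\end{tabular}
\end{center}
After row (I), a form of weight five is either \(12345\), or contains 6 and is
\(123456\) plus a variable. All these computations respect the order
condition. It remains to save one gate from the total \(q+8\).

If a form of weight five is required, use (I), and renumber so that this form
omits 4, 5, or 6. It is then among the eight precomputed forms. Otherwise use
(II). If a required form omits 6, renumber so that it is \(1234\) or \(1235\),
which is again precomputed. If no required form omits 6, then \(12345\) is
never used, and we delete its gate.
\end{proof}

\subsection{Separating the wires}

\begin{proof}[Proof of Theorem~\ref{thm:sum}]
Take an optimal circuit for \((x,y)\mapsto(Fx,\,Gx+Hy)\), with its inputs
listed first. Its nodes compute distinct nonzero forms, each with an
\(x\)-part and a \(y\)-part. Call a node \emph{pure} if its \(y\)-part is zero.
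Among the nodes with a given nonzero \(y\)-part, call the first the
\emph{leader} and the others \emph{followers}. Every follower is a gate. Let
there be \(g\) pure gates, \(h\) leader gates, and \(t\) followers, so that the
circuit has size \(g+h+t\).

The \(y\)-part of a leader gate is new. Both its operands are therefore impure,
and its \(y\)-part is the sum of those of two earlier leaders. Every nonzero
row of \(H\) is the \(y\)-part of a leader. Thus the leaders give a circuit for
\(H\), and \(h\ge C_2(H)\). Also \(g\ge d(F)\), which proves the first assertion
when \(t\ge8\). It now suffices to show that
\begin{equation}\label{eq:unmix}
C_2(F)\le g+t\qquad\text{if \(t\le7\) or \(F\) has at most six columns.}
\end{equation}

Call a gate with exactly one pure operand an \emph{entry}, and call that
operand its \emph{label}. Every entry is a follower. Call a pure gate with two
impure operands an \emph{exit}. All other pure gates have two pure operands,
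and we keep them. We must compute the exits without using \(y\).

\emph{Case 1: every follower is an entry.}
For an impure node \(w\), let \(\delta(w)\) be the sum of \(w\) and its leader.
This is a form in \(x\), and it is zero for leaders. If \(w=w'+b\) is an entry
with label \(b\), then \(\delta(w)=\delta(w')+b\). The operands \(w,w'\) of an
exit have the same leader, so the exit equals \(\delta(w)+\delta(w')\).
Proceeding in the original order, we obtain all pure nodes with at most
\(g+t\) gates.

\emph{Case 2: there are at most \(t-1\) entries.}
Scan the entries in order, and retain each label that is independent of the
earlier labels. This gives pure nodes \(b_1,\ldots,b_k\) with \(k\le t-1\).
Either hypothesis in \eqref{eq:unmix} gives \(k\le6\). By induction along the
circuit, the \(x\)-part of every impure node lies in the span of the labels
retained so far. The same is then true of every exit.

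Write the \(q\) exits as forms in \(b_1,\ldots,b_k\), and apply
Lemma~\ref{lem:six}. By the order condition, the new subcircuit for an exit
uses only pure nodes that precede that exit. Substituting these subcircuits
therefore creates no cycle. The resulting circuit computes every pure node with
at most
\[
(g-q)+(q+k+1)\le g+t
\]
gates. This proves \eqref{eq:unmix}.
\end{proof}

\subsection{Why 55 remains optimal for the catalogue}

\begin{proof}[Proof of Theorem~\ref{thm:55}]
By (F1) and Lemma~\ref{lem:normal}, a program with 23 multiplications follows a
rank-23 decomposition. By (F1) again, the products of any integer rank-23
decomposition are independent, and its factors are nonzero modulo 2.

Put \(\theta(F)=\min\{C_2(F),d(F)+8\}\). Let \(\D\) be the direct sum of
rank-23 decompositions \(\D_i=(U_i,V_i,W_i)\), for \(1\le i\le N\). Reduce the
matrix of Lemma~\ref{lem:cut} modulo 2, and use Theorem~\ref{thm:sum} to remove
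the blocks \(U_i\) and \(V_i\) one at a time. What remains is
\(\bigoplus_iW_i^T\). By \eqref{eq:transpose} and Theorem~\ref{thm:sum},
\[
C_2\Bigl(\bigoplus_iW_i^T\Bigr)=C_2\Bigl(\bigoplus_iW_i\Bigr)+14N
\ge\sum_i\bigl(\theta(W_i)+14\bigr).
\]
Consequently
\begin{equation}\label{eq:main}
L(\D)\ge\sum_{i=1}^N\bigl(\theta(U_i)+\theta(V_i)+\theta(W_i)+14\bigr).
\end{equation}

Consider one summand. If \(\theta=C_2\) on all three factors, it equals
\(S_2(\D_i)\), which is at least 55 by (F2). Otherwise \(\theta=d+8\) on at least
one factor. On every factor \(\theta\ge d\ge D-9\). The summand is then at least
\[
D(U_i)+D(V_i)+D(W_i)-27+8+14,
\]
which is at least 55 by (F3).
\end{proof}

Without (F2) and (F3), the same argument gives
\[
L(\D)\ge\min\{S_2(\D),\ D(U)+D(V)+D(W)-5\}
\]
for \emph{every} integer rank-23 decomposition. A program with 23
multiplications and 54 additions would therefore yield either a three-stage
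circuit over \(\F\) with at most 54 additions, or a scheme with more repeated
factors than any in the catalogue.

For small inputs there is no second alternative. If both inputs have at most
six entries and the products are independent, Lemma~\ref{lem:cut} and the last
sentence of Theorem~\ref{thm:sum} give \(L(\D)\ge S_2(\D)\). For example,
\(2\times2\) multiplication has rank 7 over \(\F\)~\cite{hk}, and its
seven-product decompositions satisfy \(S_2\ge15\)~\cite{probert}. By
Lemma~\ref{lem:normal}, the bound of 15 additions thus holds for all programs
with seven multiplications.

\section{Programs that save a factor approaching three}
\label{sec:upper}

We first find a matrix that can be applied to four vectors for almost the price
of one. We then place it in all three stages of an algorithm, arranging that
all its arguments become available at the same time.

\subsection{Four evaluations for the price of one}

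Stronger forms of the next lemma are known over fields~\cite{coppersmith}. We
include the standard derivation from Sch\"onhage's identity~\cite{schonhage},
because we need integer coefficients.

\begin{lemma}\label{lem:rect}
For every \(\delta>0\) there are integers \(p,m\) with \(2\le m\le\sqrt p\) such
that the product of a \(p\times p\) matrix and a \(p\times m\) matrix has an
integer decomposition with \(\rho\le p^2m^\delta\) products.
\end{lemma}

\begin{proof}
Take variables \(u_{ij},v_{ij}\) for \(i,j\le2\), and extend them by
\(u_{i3}=v_{3j}=0\), \(u_{3j}=-u_{1j}-u_{2j}\), and
\(v_{i3}=-v_{i1}-v_{i2}\). Sch\"onhage's identity is
\begin{multline*}
\sum_{i,j=1}^3(x_i+\lambda u_{ij})(y_j+\lambda v_{ij})(w+\lambda^2z_{ij})
-\Bigl(\sum_ix_i\Bigr)\Bigl(\sum_jy_j\Bigr)w\\
=\lambda^2\Bigl(\sum_{i,j=1}^3x_iy_jz_{ij}
+\sum_{i,j=1}^2u_{ij}v_{ij}w\Bigr)+O(\lambda^3).
\end{multline*}
It has ten terms, and its leading coefficient is
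\(\langle3,1,3\rangle\oplus\langle1,4,1\rangle\). Take its \(10s\)-th tensor
power and extract the coefficient of \(\lambda^{20s}\). This gives an integer
decomposition with at most \((20s+1)^2\,10^{10s}\) products.

That power contains, as a direct summand, \(h=\binom{10s}{s}\) copies of
\(T=\langle3^{9s},4^s,3^{9s}\rangle\). The largest term in the binomial
expansion of \((9+1)^{10s}\) is \(h9^{9s}\), so
\(10^{10s}\le(10s+1)h9^{9s}\). Hence \(h\) copies of \(T\) take at most
\(h\rho_0\) products, where \(\rho_0=(20s+1)^3\,9^{9s}\).

Applied to blocks, this reduces \(h\) copies of \(T^{\otimes(j+1)}\) to
\(\rho_0\) groups of \(h\) copies of \(T^{\otimes j}\). By induction,
\(h\rho_0^j\) products suffice for \(T^{\otimes j}\). Choose \(s\) with
\((20s+1)^3<4^{s\delta}\), and then \(j\) with
\(h(20s+1)^{3j}\le4^{sj\delta}\). Put \(p=3^{9sj}\) and \(m=4^{sj}\), and
permute the three factors.
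\end{proof}

\begin{lemma}\label{lem:mass}
For every \(\eta>0\) there are arbitrarily large \(n\) and \(n\times n\) integer
matrices \(G\) with
\[
C(G^{\oplus4})\le(1+\eta)\,C(G).
\]
One may additionally require either of the following:
\begin{enumerate}
\item[(i)] \(G\) has entries in \(\{0,1\}\) and \(C(G)\ge n^{7/6}\);
\item[(ii)] \(C(G)\ge n^5\).
\end{enumerate}
\end{lemma}

\begin{proof}
Fix \(0<\delta<\log_4(1+\eta)\), and take \(p,m,\rho\) from
Lemma~\ref{lem:rect}. Let \(e=0\) for (i) and \(e=6\) for (ii). For large \(j\)
put \(P=p^j\), \(M=m^j\), and \(b=P^e\). Let \(c(\mu)\) be the maximum of
\(C(F^{\oplus\mu})\) over the \(P\times P\) matrices \(F\) with entries in
\(\{0,\ldots,2^b-1\}\). This function is nondecreasing. The implied constants
below do not depend on \(j\).

Circuits with \(P\) inputs, \(P\) outputs, and at most \(g\) gates compute at
most \((2P+2g+1)^{2g+P}\) matrices. There are \(2^{bP^2}\) choices of \(F\), so
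\[
c(1)=\Omega(bP^2/j).
\]

To apply a fixed \(F\) to \(M\) vectors, use the \(j\)th tensor power of the
decomposition in Lemma~\ref{lem:rect}. Its left forms, evaluated at \(F\), are
fixed integers of \(O(b+j)\) bits. Each product can therefore be carried out
with \(O(b+j)\) additions, by doubling and adding. The other two linear stages
consist of \(j\) rounds of \(O(\rho^j)\) additions each. Thus
\[
c(M)=O\bigl((b+j)P^2M^\delta\bigr),\qquad c(M)/c(1)=O(j^2M^\delta).
\]

Suppose that \(c(4\mu)>(1+\eta)c(\mu)\) whenever \(4\mu\le M\). Then
\(c(M)/c(1)\ge(1+\eta)^{\lfloor\log_4M\rfloor}\), which contradicts the choice
of \(\delta\) for large \(j\). Hence \(c(4\mu)\le(1+\eta)c(\mu)\) for some
\(\mu\le M/4\). Take \(F\) attaining \(c(\mu)\), and put \(G=F^{\oplus\mu}\).
Its size \(n=P\mu\) lies between \(P\) and \(P^{3/2}\). For large \(j\),
\[
C(G)\ge c(1)\ge P^{e+7/4}\ge n^{7/6+2e/3}.\qedhere
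\]
\end{proof}

\subsection{A bilinear map with a unique shortest decomposition}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Take \(G\) from Lemma~\ref{lem:mass}(i). The inputs are \((a,a')\) and
\((b,b')\), where all four vectors have length \(n\). With \(\circ\) denoting
the entrywise product, put
\[
z=a\circ b,\qquad z'=(a'+Ga)\circ(b'+Gb),
\]
and let the output be \((z,\,z'+Gz)\). Thus
\[
U=V=W^T=\begin{pmatrix}I&0\\G&I\end{pmatrix}.
\]

Over every field, the outputs span a space of bilinear forms with basis
\((u_rv_r)_r\), so the rank is \(R=2n\). Any \(R\) products whose span contains
the outputs must lie in this space. The \(u_r\) are independent, and so are the
\(v_r\). The only rank-one elements of the space are therefore the multiples of
the \(u_rv_r\). All rows of \(U,V,W\) are primitive integer vectors, so an
integer decomposition with \(R\) products is unique up to order and signs.
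Each of its three stages restricts to \(G\). Every three-stage program with
\(R\) multiplications thus has at least \(3C(G)\) additions.

A mixed program proceeds as follows.
\begin{center}
\begin{tabular}{@{}lrr@{}}
\toprule
Step & Additions & Multiplications\\
\midrule
\(z=a\circ b\) & 0 & \(n\)\\
\(Ga\), \(Gb\), and \(Gz\) in one circuit & \(\le(1+\eta)C(G)\) & 0\\
\(z'=(a'+Ga)\circ(b'+Gb)\) & \(2n\) & \(n\)\\
\(z'+Gz\) & \(n\) & 0\\
\bottomrule
\end{tabular}
\end{center}
Since \(n=o(C(G))\), the ratio exceeds \(3-\eps\) for small \(\eta\) and large
\(n\).
\end{proof}

\subsection{A matrix multiplication scheme}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
In the numbering of~\cite{ki}, the scheme \texttt{cn122} contains the products
\[
M_2=A_0(B_2+B_8),\quad M_4=A_0(B_0+B_1+B_6+B_7),\quad
M_3=A_7B_4,\quad M_{21}=A_4B_4.
\]
The product \(M_2\) occurs only in the output \(C_2\), and \(M_4\) only in
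\(C_1\), both with coefficient 1. The \(k\)th tensor power of the scheme
therefore contains two disjoint families of \(2^k\) products.
\begin{itemize}
\item The products indexed by \(\{2,4\}^k\) share a left factor \(u_*\). Their
right factors are sums over pairwise disjoint sets of variables. Each of these
products occurs in exactly one output, with coefficient 1, and these outputs
are distinct.
\item The products indexed by \(\{3,21\}^k\) share a right factor \(v_*\). Their
left factors are distinct variables.
\end{itemize}

Take \(G\) from Lemma~\ref{lem:mass}(ii), and let \(k\) be least with
\(2^k\ge2n\). Choose \(2n\) products from the first family, and arrange their
right factors in vectors \(v,v'\) of length \(n\). In the same way choose vectors
\(u,u'\) of left factors from the second family. Keep the products \(z=u_*v\)
and \(y=uv_*\), and replace \(u_*v'\) and \(u'v_*\) by
\[
z'=u_*(v'+Gv),\qquad y'=(u'+Gu)v_*.
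\]
In the output formulas, replace the discarded products by \(z'-Gz\) and
\(y'-Gy\). This is a sequence of flips in the sense of~\cite{km}. It gives an
integer decomposition \(\D\) with \(23^k\) products. These have the same span
as the products of the tensor power, so they are independent by (F1).

Each stage of \(\D\) restricts to \(\pm G\). On the left, set all variables to
zero except the entries of \(u\). On the right, keep one variable from each
entry of \(v\). In the output stage, keep only the inputs \(z\), and read the
outputs in which the discarded products \(u_*v'\) occurred. Hence
\(S(\D)\ge3C(G)\).

A mixed program first computes all factors of the unmodified tensor power and
performs the unchanged multiplications. It then applies \(G\) to \(u,v,z,y\) in
one circuit. Next it forms \(z'\) and \(y'\), recovers the discarded products,
and runs the unmodified output stage. The unmodified stages cost \(O(23^k)\) by
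the usual recursion, and \(23^k=O(n^{\log_223})=o(n^5)\). Therefore
\(L(\D)\le(1+\eta+o(1))\,C(G)\), as required.
\end{proof}

\section{The modulo-2 certificate for \texttt{cn122}}
\label{sec:cert}

For the orientation printed in~\cite[Section 5]{ki}, the bound \(55N\) needs
neither (F2) nor (F3). Modulo 2, the distinct rows of weight at least two are
the following, written as strings of coordinates.
\begin{center}
\small
\begin{tabular}{@{}llr@{}}
\toprule
Map & Rows & \(d\)\\
\midrule
\(U\) & 25, 012, 025, 028, 0125, 0128, 01245, 01278, 02356, 012345, 0123456,
01234567 & 12\\
\(V\) & 02, 03, 06, 28, 58, 023, 678, 0167, 0235, 0358, 5678, 35678, 345678
& 13\\
\(W\) & 01, 35, 36, 013, 258, 356, 0134, 0135, 0235, 3568, 02358, 023568,
023578 & 13\\
\bottomrule
\end{tabular}
\end{center}
As in~\cite{ki}, a circuit with only \(d\) gates can contain only inputs and
listed rows. This is impossible for each of the three maps.

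For \(U\), one operand of 02356 contains 6, and is therefore 6, 0123456, or
01234567. The other would be 0235, 14, or 147, none of which is listed.

For \(V\), one operand of 0167 must be the input 1. The other would be 067,
which is not listed.

For \(W\), the first gate whose value contains 2 must use the input 2. Its other
operand would be 58, 035, 0358, 03568, or 03578, none of which is listed.

Thus \(\theta(U)\ge13\) and \(\theta(V),\theta(W)\ge14\). Each summand in
\eqref{eq:main} is at least \(13+14+14+14=55\).

\section{Audit trail}
\label{sec:audit}

Theorem~\ref{thm:sum}, the inequality \(S\le3L\), and
Theorem~\ref{thm:three}(a) are proved in full above and depend on no
computation. Theorem~\ref{thm:three}(b) uses the printed scheme of~\cite{ki},
and uses (F1) only for the independence of its products.
Section~\ref{sec:cert} uses the same two facts and the transposition principle.
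The catalogue-wide statement of Theorem~\ref{thm:55} also uses (F2) and (F3).
The computations behind (F1)--(F3) were not rerun.

\section{Statement on AI authorship}

The new arguments and this manuscript were produced by an AI system. No computer
calculation enters the new proofs. Their finite case checks, in
Lemma~\ref{lem:six} and Section~\ref{sec:cert}, are printed in full.

\begin{thebibliography}{99}

\bibitem{bcs}
Peter B\"urgisser, Michael Clausen, and M. Amin Shokrollahi.
\newblock \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{coppersmith}
Don Coppersmith.
\newblock ``Rapid Multiplication of Rectangular Matrices.''
\newblock \emph{SIAM Journal on Computing} 11:467--471, 1982.

\bibitem{hks}
Marijn Heule, Manuel Kauers, and Martina Seidl.
\newblock ``New Ways to Multiply \(3\times3\)-Matrices.''
\newblock \emph{Journal of Symbolic Computation} 104:899--916, 2021.

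\bibitem{hk}
John E. Hopcroft and Leslie R. Kerr.
\newblock ``On Minimizing the Number of Multiplications Necessary for Matrix
Multiplication.''
\newblock \emph{SIAM Journal on Applied Mathematics} 20:30--36, 1971.

\bibitem{ki}
Samurdhi Karunaratne and Anushka Idamekorala.
\newblock ``55 Additions Suffice for \(3\times3\) Matrix Multiplication at
Rank 23.''
\newblock arXiv:2607.28676, 2026.

\bibitem{km}
Manuel Kauers and Jakob Moosbauer.
\newblock ``Flip Graphs for Matrix Multiplication.''
\newblock In \emph{Proceedings of ISSAC}, 2023.

\bibitem{laderman}
Julian D. Laderman.
\newblock ``A Noncommutative Algorithm for Multiplying \(3\times3\) Matrices
Using 23 Multiplications.''
\newblock \emph{Bulletin of the American Mathematical Society} 82:126--128,
1976.

\bibitem{lupanov}
Oleg B. Lupanov.
\newblock ``On Rectifier and Contact-Rectifier Circuits.''
\newblock \emph{Doklady Akademii Nauk SSSR} 111:1171--1174, 1956.

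\bibitem{mws}
Erik M{\aa}rtensson, Paul Stankovski Wagner, and Joshua Stapleton.
\newblock ``A Rank 23 Algorithm for Multiplying \(3\times3\) Matrices with an
Arithmetic Complexity of 59.''
\newblock arXiv:2601.05272.

\bibitem{paul}
Wolfgang J. Paul.
\newblock ``Realizing Boolean Functions on Disjoint Sets of Variables.''
\newblock \emph{Theoretical Computer Science} 2:383--396, 1976.

\bibitem{perminov}
Andrew I. Perminov.
\newblock ``A 58-Addition, Rank-23 Scheme for General \(3\times3\) Matrix
Multiplication.''
\newblock arXiv:2512.21980, 2025.

\bibitem{probert}
Robert L. Probert.
\newblock ``On the Additive Complexity of Matrix Multiplication.''
\newblock \emph{SIAM Journal on Computing} 5:187--203, 1976.

\bibitem{schonhage}
Arnold Sch\"onhage.
\newblock ``Partial and Total Matrix Multiplication.''
\newblock \emph{SIAM Journal on Computing} 10:434--455, 1981.

\bibitem{side55}
Greg Sidebottom.
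\newblock ``A 55-Addition Rank-23 Scheme for \(3\times3\) Matrix Multiplication
via Exact Two-Sided Minimization.''
\newblock arXiv:2610.27451, 2026.

\bibitem{side51}
Greg Sidebottom.
\newblock ``51 Additions per Recursive Step for Rank-23 \(3\times3\) Matrix
Multiplication, Machine-Checked over Arbitrary Rings.''
\newblock arXiv:2611.12907, 2026.

\bibitem{spiizer}
Yuval Spiizer.
\newblock ``Partial Homogenization and the Structure of Optimal Algebraic
Algorithms.''
\newblock arXiv:2611.23622, 2026.

\bibitem{stapleton}
Joshua Stapleton.
\newblock ``A 60-Addition, Rank-23 Scheme for Exact \(3\times3\) Matrix
Multiplication.''
\newblock arXiv:2508.03857, 2025.

\bibitem{sun}
Yinqi Sun.
\newblock ``An Exact 56-Addition, Rank-23 Scheme for General \(3\times3\)
Matrix Multiplication.''
\newblock arXiv:2604.27645, 2026.

\bibitem{tomar}
Tejasvi Singh Tomar.
\newblock ``The Rank of \(3\times3\) Matrix Multiplication over \(\F\) Is 23.''
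\newblock arXiv:2610.11823, 2026.

\bibitem{uhlig}
Dietmar Uhlig.
\newblock ``On the Synthesis of Self-Correcting Schemes from Functional
Elements with a Small Number of Reliable Elements.''
\newblock \emph{Mathematical Notes} 15:558--562, 1974.

\end{thebibliography}
\end{document}
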